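# A James theorem for the Klee envelope and L-embedded spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the real Banach spaces in which the subdifferential of every finite Klee envelope with unit power and unit index covers the open dual unit ball. They are exactly the spaces which are semi-L-summands in their biduals, and it suffices to test the farthest distance functions of two-point sets. A companion theorem characterizes L-embedded spaces by attainment in the infimal convolution of three copies of the norm, each perturbed by a functional of norm less than one. We also describe, in terms of the bidual, the radius of the largest open ball centered at the origin which lies in the ranges of all these subdifferentials. This radius vanishes unless the space is weakly sequentially complete. Under the NSLUC property it equals one only in reflexive spaces, although every value in $]0,1[$ occurs for a locally uniformly rotund norm on $\ell^1$. Finally, all the ranges are closed if and only if the space is finite dimensional and polyhedral.

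**Mathematics Subject Classification** Primary 49J52 · 46B20; Secondary 46B10 · 52A41

## 1 Introduction

Let $(X,\|\cdot\|)$ be a real Banach space. By a theorem of R. C. James [6], $X$ is reflexive as soon as every continuous linear functional attains its norm. In the language of convex analysis, reflexivity is equivalent to the surjectivity of the subdifferential of $\frac1p\|\cdot\|^p$, for any $p>1$. This function is the simplest *Klee envelope*, that is, function of the form

$$\kappa_{\lambda,p}f(x):=\sup_{y\in X}\Big(\frac{1}{p\lambda}\|x-y\|^p-f(y)\Big),\tag{1}$$

where $\lambda>0$, $p\ge1$ and $f:X\to\mathbb R\cup\{+\infty\}$ is proper. We only consider envelopes with finite values. When $\lambda=p=1$ and $f$ is the indicator function $\psi_S$ of a nonempty bounded set $S$, formula (1) gives the *farthest distance function* $\Delta_S(x):=\sup_{y\in S}\|x-y\|$.

Jourani, Thibault and Zagrodny [7, Proposition 5] studied the range of $\partial\kappa_{\lambda,p}f$ in a reflexive space. They observed that it is the whole dual space when $p>1$. For $p=1$ and a smooth strictly convex norm they proved that

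$$B(0,1/\lambda)\subset\operatorname{Rge}(\partial\kappa_{\lambda,1}f)\subset B[0,1/\lambda],\tag{2}$$

where the first ball is open and the second one is closed. This extends a result of Westphal and Schwartz on $\Delta_S$ [16, Theorem 4.2]. Other aspects of these envelopes are developed in [2,3].

For $p>1$ reflexivity is necessary, as James' theorem shows with $f=\psi_{\{0\}}$. For $p=1$ this test gives no information, since the subdifferential of the norm at the origin is already the closed dual unit ball. Some assumption is nevertheless needed: in $c_0$, every subgradient of $\Delta_{\{e_1,-e_1\}}$ is finitely supported. We are thus led to the following problem.

Question: *In which Banach spaces does the first inclusion in (2) hold for all Klee envelopes with unit power, and in which ones is the second inclusion always an equality?*

The answer to the first part is not reflexivity. Recall that $X$ is a *semi-L-summand* of $X^{**}$ in the sense of Lima [8], or *semi-L-embedded* for short, if for each $z\in X^{**}$ there is $\pi(z)\in X$ such that

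$$\|z-y\|=\|z-\pi(z)\|+\|\pi(z)-y\|\quad\text{for all }y\in X.\tag{3}$$

When the mapping $\pi$ is linear, $X$ is called *L-embedded*. Reflexive spaces, $L^1$-spaces and preduals of von Neumann algebras are L-embedded, see [5, Chapter IV]. Payá and Rodríguez Palacios [11] showed that a semi-L-embedded space need not be L-embedded. We prove the following results.

1. The inclusions (2) hold for all Klee envelopes with unit power if and only if $X$ is semi-L-embedded. This happens if and only if the infimum
$$\inf_{x\in X}\big(\max\{\|x+a\|,\|x-a\|\}-\langle x^*,x\rangle\big)\tag{4}$$
is attained whenever $a\in X$ and $\|x^*\|<1$ (Theorem 2).
2. The space $X$ is L-embedded if and only if the infimum
$$\inf\Big\{\sum_{i=1}^3\big(\|x_i\|-\langle x_i^*,x_i\rangle\big):x_1+x_2+x_3=a\Big\}\tag{5}$$
is attained whenever $a\in X$ and $\max_i\|x_i^*\|<1$. With two terms instead of three, one obtains the semi-L-embedded spaces again (Theorem 3).
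3. The second inclusion in (2) is an equality for all Klee envelopes with unit power if and only if $X$ is finite dimensional and its unit ball is a polytope (Theorem 4).

As in James' theorem, the conditions on (4) and (5) do not mention the bidual. Theorem 1 is a quantitative form of the first result, for balls of any radius $\rho\le1$. In Sect. 7 we relate the best radius to weak sequential completeness and to the NSLUC property introduced in [7].

Let us indicate what is taken from earlier work. Bader, Gelander and Monod [1] proved that the Chebyshev center of a nonempty bounded subset of an L-embedded space is nonempty and weakly compact. The sufficiency parts of Theorems 1–3 adapt their argument, and our contribution lies in the converses. The James theorems for functions of Saint Raymond [15] and of Pérez-Aros and Thibault [12] require attainment for all functionals, or for a Mackey open set of them. They do not apply here, since the dual ball of a nonreflexive space has empty Mackey interior. We rely instead on a local James theorem of Moors and White [10], which we convert into a metric inequality in the bidual (Lemma 1). We are not aware of an earlier characterization of L-embedded or semi-L-embedded spaces by attainment properties of this kind.

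## 2 Background

In all that follows $X\neq\{0\}$ is a real Banach space, regarded as a subspace of $X^{**}$. The value of $z\in X^{**}$ at $x^*\in X^*$ is written $\langle x^*,z\rangle$, and $d(z,X)$ is the distance from $z$ to $X$. The symbols $\mathbb B_X$ and $\mathbb S_X$ stand for the closed unit ball and the unit sphere. Balls written $B(0,\rho)$ are open balls of the dual space, with $B(0,0)=\emptyset$.

Let $g:X\to\mathbb R$ be continuous and convex. A functional $x^*$ belongs to the range $\operatorname{Rge}\partial g$ of the subdifferential exactly when $g-x^*$ attains its infimum, and then $(\partial g)^{-1}(x^*)$ is the set of minimizers. If $g^*$ denotes the Legendre-Fenchel conjugate and $x\in X$, the inclusions $x^*\in\partial g(x)$ and $x\in\partial g^*(x^*)$ are equivalent. We use Ekeland's variational principle and the standard rules of subdifferential calculus, see [17]. In particular,

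$$\partial\|\cdot\|(x)=\{u^*\in\mathbb B_{X^*}:\langle u^*,x\rangle=\|x\|\},\tag{6}$$

and for the maximum $g$ of finitely many continuous convex functions $g_i$,

$$\partial g(x)=\operatorname{co}\bigcup\{\partial g_i(x):g_i(x)=g(x)\}.\tag{7}$$

Since $\kappa_{\lambda,1}f=\lambda^{-1}\kappa_{1,1}(\lambda f)$, there is no loss in taking $\lambda=1$, and we write $\kappa f:=\kappa_{1,1}f$. Let $\mathcal K(X)$ be the set of all finite-valued functions $\kappa f$ with $f$ proper. For $g=\kappa f\in\mathcal K(X)$ put

$$\tilde g(z):=\sup_{y\in X}\big(\|z-y\|-f(y)\big),\qquad z\in X^{**}.$$

This function extends $g$, and it is convex, $1$-Lipschitz and weak* lower semicontinuous. Choosing one point where $f$ is finite, we get a real $c$ such that

$$\tilde g(z)\ge\|z\|-c\quad\text{for all }z\in X^{**}.\tag{8}$$

Hence $g-x^*$ is bounded from below for each $x^*\in\mathbb B_{X^*}$. Together with Ekeland's principle and the Lipschitz property, this gives

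$$\operatorname{cl}(\operatorname{Rge}\partial g)=\mathbb B_{X^*}\quad\text{for all }g\in\mathcal K(X).\tag{9}$$

If $X$ is semi-L-embedded, (3) shows that $\pi(z)$ is the unique nearest point of $z$ in $X$. Consequently $\pi(tz+x)=t\pi(z)+x$ for $t\in\mathbb R$ and $x\in X$. If in addition $X$ is not reflexive, we may normalize $z-\pi(z)$ for some $z\notin X$ and obtain $w\in\mathbb S_{X^{**}}$ with

$$\|x+tw\|=\|x\|+|t|\quad\text{for all }x\in X,\ t\in\mathbb R.\tag{10}$$

Our main tool is the following local form of James' theorem.

**Theorem A** (Moors and White [10, Theorem 4.13]) *Let $X$ be a Banach space, $A$ a nonempty norm open convex subset of $X^*$, and $\varphi:A\to\mathbb R$ a continuous convex function. If the subset $\partial\varphi(x^*)$ of $X^{**}$ meets $X$ for every $x^*\in A$, then $\partial\varphi(x^*)\subset X$ for every $x^*\in A$.*

## 3 Balls in the range of the subdifferential

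We first relax the identity (3). The terminology comes from the gated sets of metric geometry [4].

**Definition 1** Let $\rho\in\,]0,1]$. A point $x\in X$ is called a *$\rho$-gate* of $z\in X^{**}$ if

$$\|x-y\|+\rho\|z-x\|\le\|z-y\|\quad\text{for all }y\in X.\tag{11}$$

By the triangle inequality, $X$ is semi-L-embedded if and only if every element of $X^{**}$ has a $1$-gate.

The next three lemmas lead from attainment to gates. The first one holds for any continuous convex function.

**Lemma 1** *Let $g:X\to\mathbb R$ be a continuous convex function and let $\rho>0$ be such that $B(0,\rho)\subset\operatorname{Rge}\partial g$. Then for every $z\in X^{**}$ and $\varepsilon>0$ there are $x\in X$ and $x^*\in\partial g(x)$ satisfying*

$$\rho\|z-x\|\le\langle x^*,z-x\rangle+\varepsilon.$$

*Proof* At each point of $B(0,\rho)$ the conjugate $g^*$ is finite and has a subgradient in $X$. Being convex and lower semicontinuous on a Banach space, $g^*$ is continuous on this open ball. Theorem A therefore gives

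$$\partial g^*(x^*)\subset X\quad\text{for all }x^*\in B(0,\rho).\tag{12}$$

Fix $\theta\in[\rho/2,\rho[$ and $\eta\in\,]0,1]$. Since $g^*\ge-g(0)$, the function $g^*-\langle\cdot,z\rangle$ is bounded from below on $\theta\mathbb B_{X^*}$. Ekeland's principle provides $x^*\in\theta\mathbb B_{X^*}$ which minimizes

$$g^*-\langle\cdot,z\rangle+\eta\|\cdot-x^*\|$$

over $\theta\mathbb B_{X^*}$. By the sum rule, $z=x+v+e$, where $x\in\partial g^*(x^*)$, $\|e\|\le\eta$, and $v\in X^{**}$ is normal to $\theta\mathbb B_{X^*}$ at $x^*$. The last condition means that $\langle x^*,v\rangle=\theta\|v\|$. By (12) we have $x\in X$, so $x^*\in\partial g(x)$. Moreover,

$$\theta\|z-x\|\le\theta\|v\|+\theta\eta=\langle x^*,z-x-e\rangle+\theta\eta\le\langle x^*,z-x\rangle+2\theta\eta.\tag{13}$$

It remains to let $\theta$ approach $\rho$. As $0\in\operatorname{Rge}\partial g$, the number $M:=\rho\|z\|+g(0)-\inf_Xg$ is finite. The subgradient inequality $\langle x^*,-x\rangle\le g(0)-g(x)$ yields $\langle x^*,z-x\rangle\le M$. Thus (13) gives $\|z-x\|\le2M/\rho+2$, and then

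$$\rho\|z-x\|\le\langle x^*,z-x\rangle+2\rho\eta+(\rho-\theta)(2M/\rho+2).$$

The conclusion follows by taking $\eta$ and $\rho-\theta$ small enough. □

**Lemma 2** *Let $S\subset X$ be a nonempty finite set and let $\rho>0$ be such that $B(0,\rho)\subset\operatorname{Rge}\partial\Delta_S$. Then for every $z\in X^{**}$,*

$$\inf_{x\in X}\big(\Delta_S(x)+\rho\|z-x\|\big)\le\max_{s\in S}\|z-s\|.$$

*Proof* Given $\varepsilon>0$, take $x$ and $x^*$ as in Lemma 1 with $g=\Delta_S$. By (7), $x^*$ is a convex combination $\sum_it_iu_i^*$, where $u_i^*\in\partial\|\cdot\|(x-s_i)$, $s_i\in S$ and $\|x-s_i\|=\Delta_S(x)$. Using (6) we get

$$\Delta_S(x)+\langle x^*,z-x\rangle=\sum_it_i\langle u_i^*,z-s_i\rangle\le\max_{s\in S}\|z-s\|.$$

Hence $\Delta_S(x)+\rho\|z-x\|\le\max_{s\in S}\|z-s\|+\varepsilon$. □

Lemma 2 controls only the largest of finitely many distances, whereas (11) concerns each distance separately. The next lemma obtains all these inequalities at once, at the price of leaving $X$.

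**Lemma 3** *Let $\rho>0$ and assume that $B(0,\rho)\subset\operatorname{Rge}\partial\Delta_S$ for every nonempty finite set $S\subset X$. Then for each $z\in X^{**}$ there are $z'\in X^{**}$ and a real $c\ge\max\{\|z-z'\|,\,d(z,X)\}$ such that*

$$\|z'-y\|+\rho c\le\|z-y\|\quad\text{for all }y\in X.$$

*Proof* Fix $u_0^*\in\mathbb S_{X^*}$. Consider $\varepsilon\in\,]0,1]$ and a finite set $A=\{(y_i,u_i^*):1\le i\le m\}\subset X\times\mathbb S_{X^*}$ containing $(0,u_0^*)$ and $(0,-u_0^*)$. Put

$$R:=\max_i\|z-y_i\|,\qquad t_i:=R-\|z-y_i\|.$$

Choose $v_i\in\mathbb B_X$ with $t_i\langle u_i^*,v_i\rangle\ge t_i-\varepsilon$, and let $s_i:=y_i-t_iv_i$. Then $\|z-s_i\|\le R$ for all $i$, so Lemma 2 furnishes $x=x_{A,\varepsilon}\in X$ with

$$\|x-s_i\|+\rho\|z-x\|\le R+\varepsilon\quad\text{for all }i.$$

Since $\|x-s_i\|\ge\langle u_i^*,x-y_i\rangle+t_i-\varepsilon$, it follows that

$$\langle u^*,x_{A,\varepsilon}-y\rangle+\rho\|z-x_{A,\varepsilon}\|\le\|z-y\|+2\varepsilon\quad\text{for all }(y,u^*)\in A.\tag{14}$$

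The two pairs $(0,\pm u_0^*)$ give $\rho\|z-x_{A,\varepsilon}\|\le\|z\|+2$.

Direct the pairs $(A,\varepsilon)$ by letting $A$ increase and $\varepsilon$ decrease. The bounded net $(x_{A,\varepsilon},\|z-x_{A,\varepsilon}\|)$ has a subnet converging in $(X^{**},w^*)\times\mathbb R$ to some $(z',c)$. Clearly $c\ge d(z,X)$, and $c\ge\|z-z'\|$ by the weak* lower semicontinuity of the norm. Passing to the limit in (14) we obtain

$$\langle u^*,z'-y\rangle+\rho c\le\|z-y\|\quad\text{for all }y\in X,\ u^*\in\mathbb S_{X^*}.$$

Taking the supremum over $u^*$ finishes the proof. □

**Theorem 1** *Let $X$ be a Banach space and $\rho\in\,]0,1]$. The following assertions are equivalent:*

(a) *$B(0,\rho)\subset\operatorname{Rge}\partial g$ for every $g\in\mathcal K(X)$;*

(b) *$B(0,\rho)\subset\operatorname{Rge}\partial\Delta_S$ for every nonempty finite set $S\subset X$;*

(c) *Every element of $X^{**}$ has a $\rho$-gate.*

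*When they hold, the set $(\partial g)^{-1}(x^*)$ is nonempty and weakly compact for all $g\in\mathcal K(X)$ and $x^*\in B(0,\rho)$.*

*Proof* The implication (a) ⇒ (b) is obvious.

(b) ⇒ (c). Starting from $z_0:=z\in X^{**}$ and applying Lemma 3 repeatedly, we get points $z_n\in X^{**}$ and reals $c_n\ge\max\{\|z_n-z_{n+1}\|,\,d(z_n,X)\}$ such that

$$\|z_{n+1}-y\|+\rho\sum_{k=0}^nc_k\le\|z-y\|\quad\text{for all }y\in X,\ n\ge0.\tag{15}$$

With $y=0$ we see that $\sum_kc_k<+\infty$. Thus $(z_n)_n$ converges in norm to some $x$ with $\|z-x\|\le\sum_kc_k$. Since $d(z_n,X)\le c_n\to0$, the limit $x$ lies in $X$. Letting $n\to+\infty$ in (15) shows that $x$ is a $\rho$-gate of $z$.

(c) ⇒ (a). We argue as in [1]. Let $g=\kappa f\in\mathcal K(X)$, $\|x^*\|<\rho$, and $G:=\tilde g-\langle x^*,\cdot\rangle$. If $x$ is a $\rho$-gate of $z$, subtracting $f(y)$ in (11) and taking the supremum over $y$ gives $g(x)+\rho\|z-x\|\le\tilde g(z)$. Therefore

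$$G(x)+(\rho-\|x^*\|)\|z-x\|\le G(z).\tag{16}$$

By (8) the sublevel sets of $G$ are weak* compact, so its minimizers on $X^{**}$ form a nonempty weak* compact set. By (16) each minimizer coincides with any of its $\rho$-gates. This set is thus contained in $X$, it equals $(\partial g)^{-1}(x^*)$, and it is weakly compact. □

## 4 Two-point sets and semi-L-embedded spaces

For $\rho=1$, sets with two points are enough. To see this, associate with $z\in X^{**}$ and $t>0$ the nonempty closed set of almost nearest points

$$P_t(z):=\{y\in X:\|z-y\|\le d(z,X)+t\}.$$

The following elementary criterion is in the spirit of the descriptions of semi-L-summands by intersections of balls in [8].

**Lemma 4** *If $\operatorname{diam}P_t(z)\le2t$ for every $t>0$, then $z$ has a $1$-gate.*

*Proof* By completeness, $\bigcap_{t>0}P_t(z)$ consists of one point $x$, which is the unique nearest point of $z$ in $X$. Let $y\in X\setminus\{x\}$ and $t:=\|z-y\|-\|z-x\|>0$. Both $y$ and

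$$y':=x-t\,\frac{y-x}{\|y-x\|}$$

belong to $P_t(z)$. Hence $\|y-x\|+t=\|y-y'\|\le2t$, which is (11) with $\rho=1$. □

**Theorem 2** *For a Banach space $X$ the following assertions are equivalent:*

(a) *$B(0,1/\lambda)\subset\operatorname{Rge}(\partial\kappa_{\lambda,1}f)$ for every $\lambda>0$ and every proper function $f$ with $\kappa_{\lambda,1}f$ finite-valued;*

(b) *The infimum (4) is attained for every $a\in X$ and every $x^*\in B(0,1)$;*

(c) *$X$ is semi-L-embedded.*

*Proof* Theorem 1 with $\rho=1$ gives (c) ⇒ (a). Taking $\lambda=1$ and $f=\psi_{\{a,-a\}}$ gives (a) ⇒ (b).

Assume (b). Translating $S$ does not change $\operatorname{Rge}\partial\Delta_S$, so this range contains $B(0,1)$ whenever $S=\{y,y'\}$. Let $z\in X^{**}$, $t>0$, $y,y'\in P_t(z)$ and $\varepsilon>0$. By Lemma 2 there is $x\in X$ with

$$\max\{\|x-y\|,\|x-y'\|\}\le d(z,X)+t+\varepsilon-\|z-x\|\le t+\varepsilon.$$

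Thus $\operatorname{diam}P_t(z)\le2t$, and Lemma 4 yields (c). □

In particular, (2) holds in every $L^1$-space and in the predual of every von Neumann algebra, viewed as a real space.

*Remark 1* The linear perturbation is essential in Theorem 2. In a dual space every $g\in\mathcal K(X)$ is coercive and weak* lower semicontinuous, so $0\in\operatorname{Rge}\partial g$. Yet in $\ell^\infty$ the origin need not be an interior point of this range (Proposition 1). Even the existence and weak compactness of all Chebyshev centers do not imply (c), as Theorems 1 and 5(b) show. □

## 5 Infimal convolutions of Klee envelopes

By [11] and Theorem 2, the inclusions (2) cannot detect whether $\pi$ is linear. Infimal convolutions can. Recall that the infimal convolution of $\varphi_1,\dots,\varphi_n:X\to\mathbb R$ is *exact* if the infimum

$$\inf\{\varphi_1(x_1)+\dots+\varphi_n(x_n):x_1+\dots+x_n=a\}$$

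is attained for every $a\in X$.

**Lemma 5** *Let $n\ge2$. Assume that the infimal convolution of $\|\cdot\|-x_1^*,\dots,\|\cdot\|-x_n^*$ is exact for all $x_1^*,\dots,x_n^*\in B(0,1)$. Then for all $y_1,\dots,y_n\in X$ and all $z_1,\dots,z_n\in X^{**}$ with $\sum_iz_i=0$,*

$$\Big\|\sum_{i=1}^ny_i\Big\|\le\sum_{i=1}^n\big(\|z_i-y_i\|-d(z_i,X)\big).\tag{17}$$

*Proof* Equip $X^n$ with the norm $\sum_i\|x_i\|$ and consider its closed subspace

$$Z:=\{(x_i)_i\in X^n:x_1+\dots+x_n=0\}.$$

The annihilator of $Z$ consists of the constant $n$-tuples of functionals. Hence $Z^{**}=Z^{\perp\perp}$ is the space of all $(z_i)_i\in(X^{**})^n$ with zero sum, normed by $\sum_i\|z_i\|$.

Define $g:Z\to\mathbb R$ by $g((x_i)_i):=\sum_i\|x_i-y_i\|$. By the Hahn-Banach theorem, each $\zeta\in Z^*$ with $\|\zeta\|<1$ is the restriction of some $(x_i^*)_i$ with $\max_i\|x_i^*\|<1$. In the variables $x_i-y_i$, the minimization of $g-\zeta$ over $Z$ is, up to an additive constant, the problem in the assumption with $a=-\sum_iy_i$. So $\operatorname{Rge}\partial g$ contains the open unit ball of $Z^*$.

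Let $\varepsilon>0$ and apply Lemma 1 in the space $Z$, with $\rho=1$ and $z=(z_i)_i$. We obtain $(x_i)_i\in Z$ and a subgradient of $g$ at this point. By the chain rule, this subgradient is the restriction to $Z$ of some $(u_i^*)_i$ with $u_i^*\in\partial\|\cdot\|(x_i-y_i)$. Consequently

$$\sum_i\|z_i-x_i\|\le\sum_i\langle u_i^*,z_i-x_i\rangle+\varepsilon\le\sum_i\big(\|z_i-y_i\|-\|x_i-y_i\|\big)+\varepsilon.$$

Since $\|z_i-x_i\|\ge d(z_i,X)$ and $\|\sum_iy_i\|\le\sum_i\|x_i-y_i\|$, we get (17) by letting $\varepsilon\downarrow0$. □

**Theorem 3** *For a Banach space $X$ the following assertions are equivalent:*

(a) *For all $n\ge2$, $g_1,\dots,g_n\in\mathcal K(X)$ and $x_1^*,\dots,x_n^*\in B(0,1)$, the infimal convolution of $g_1-x_1^*,\dots,g_n-x_n^*$ is exact;*

(b) *The infimum (5) is attained for every $a\in X$ and all $x_1^*,x_2^*,x_3^*\in B(0,1)$;*

(c) *$X$ is L-embedded.*

*Moreover, assertion* (a) *restricted to $n=2$, and assertion* (b) *with two terms instead of three, are each equivalent to $X$ being semi-L-embedded.*

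*Proof* Since the norm belongs to $\mathcal K(X)$, (a) implies (b).

(b) ⇒ (c). Apply (17) with $(z_1,z_2,z_3)=(z,-z,0)$ and $(y_1,y_2,y_3)=(y,-y',0)$. This gives

$$\|y-y'\|\le\|z-y\|+\|z-y'\|-2d(z,X)\quad\text{for all }z\in X^{**},\ y,y'\in X.\tag{18}$$

Hence $\operatorname{diam}P_t(z)\le2t$, and $X$ is semi-L-embedded by Lemma 4. Now take any $z_1,z_2\in X^{**}$, and put $z_3:=-(z_1+z_2)$ and $y_i:=\pi(z_i)$. The right-hand side of (17) vanishes, so

$$\pi(z_1)+\pi(z_2)=-\pi(z_3)=\pi(z_1+z_2).$$

As $\pi$ is homogeneous, it is linear.

(c) ⇒ (a). Put $G_i:=\tilde g_i-\langle x_i^*,\cdot\rangle$ and fix $a\in X$. By (8), the function $\sum_iG_i(z_i)$ has weak* compact sublevel sets in $(X^{**})^n$. It therefore attains its minimum on the weak* closed set $\{(z_i)_i:\sum_iz_i=a\}$, say at $(\bar z_i)_i$. By linearity $\sum_i\pi(\bar z_i)=a$, and by (16) with $\rho=1$ we have $G_i(\pi(\bar z_i))\le G_i(\bar z_i)$. Thus $(\pi(\bar z_i))_i$ is a minimizer lying in $X^n$.

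For $n=2$ the last argument needs only the identity $\pi(a-z)=a-\pi(z)$, which holds in every semi-L-embedded space. Conversely, Lemma 5 with $n=2$ already gives (18). This proves the final statement. □

*Remark 2* By [11], the number three in (b) cannot be lowered. The same gap between two and three separates semi-M-ideals from M-ideals in the theory of intersections of balls, see [8] and [5, Chapter I]. Families of vectors with zero sum are a standard device there. □

## 6 Closedness of the range

We turn to the second inclusion in (2). The next lemma produces Klee envelopes with prescribed affine minorants. It rests on a classical property of extreme points (see [13, Sect. 3]), whose short proof is included.

**Lemma 6** *Let $h:\mathbb B_{X^*}\to\mathbb R$ be weak\* continuous. There is $g\in\mathcal K(X)$ such that, for every $x\in X$ and every extreme point $e^*$ of $\mathbb B_{X^*}$,*

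$$\langle e^*,x\rangle-h(e^*)\le g(x)\le\max_{u^*\in\mathbb B_{X^*}}\big(\langle u^*,x\rangle-h(u^*)\big).$$

*Proof* Put $f(y):=\max_{u^*\in\mathbb B_{X^*}}(h(u^*)-\langle u^*,y\rangle)$ and $g:=\kappa f$. For $u^*\in\partial\|\cdot\|(x-y)$ we have $\|x-y\|-f(y)\le\langle u^*,x\rangle-h(u^*)$. This proves the second inequality, and in particular $g\in\mathcal K(X)$.

Let $C$ be the weak* closed convex hull of the graph of $h$ in $X^*\times\mathbb R$. The segment $C\cap(\{e^*\}\times\mathbb R)$ is a face of the compact set $C$, so its endpoints are extreme points of $C$. By Milman's theorem they lie on the graph of $h$. The segment is thus reduced to the point $(e^*,h(e^*))$.

For $\varepsilon>0$ we can therefore strictly separate $(e^*,h(e^*)+\varepsilon)$ from $C$. The separating hyperplane is not vertical, because $(e^*,h(e^*))\in C$. Hence there is $y\in X$ with $f(y)\le h(e^*)+\varepsilon-\langle e^*,y\rangle$. It follows that

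$$g(x)\ge\langle e^*,x-y\rangle-f(y)\ge\langle e^*,x\rangle-h(e^*)-\varepsilon,$$

which gives the first inequality. □

A Banach space is *polyhedral* if the unit ball of each of its finite dimensional subspaces is a polytope. Lindenstrauss [9] proved that no infinite dimensional dual space is polyhedral.

**Theorem 4** *For a Banach space $X$ the following assertions are equivalent:*

(a) *$\operatorname{Rge}\partial g$ is closed for every $g\in\mathcal K(X)$;*

(b) *$\operatorname{Rge}\partial g=\mathbb B_{X^*}$ for every $g\in\mathcal K(X)$;*

(c) *$X$ is finite dimensional and polyhedral.*

*Proof* The equivalence of (a) and (b) follows from (9). Under (c) the norm is the maximum of finitely many linear functionals. Exchanging this maximum with the supremum in (1), we see that each $g\in\mathcal K(X)$ is the maximum of finitely many affine functions. For $x^*\in\mathbb B_{X^*}$, the polyhedral function $g-x^*$ is bounded from below and so attains its infimum. Thus (c) implies (b).

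Assume (b). By Theorem 2, $X$ is semi-L-embedded. We prove (c) in three steps.

*Step 1: $X$ is reflexive.* Fix an extreme point $e^*$ of $\mathbb B_{X^*}$, and put $q(z):=\|z\|-\langle e^*,z\rangle\ge0$ for $z\in X^{**}$. For a nonempty compact set $K\subset X$, the envelope $g_K:=\kappa(\psi_K-e^*)$ satisfies

$$g_K(x)-\langle e^*,x\rangle=\max_{y\in K}q(x-y).$$

By (b) this function attains its infimum at some $x$.

We claim that the infimum is zero. If $K$ is finite, then (7) and the extremality of $e^*$ show that $e^*\in\partial\|\cdot\|(x-y)$ for some $y\in K$ at which the maximum is attained. So the maximum equals $q(x-y)=0$. The general case follows by approximating $K$ by finite subsets, since $q$ is Lipschitz. Thus for every nonempty compact set $K$ there is $x\in X$ such that $q$ vanishes on $x-K$.

Next, there is a real $N$ such that for every nonempty finite $F\subset\mathbb B_X$, the function $q$ vanishes on $x_F-F$ for some $x_F\in N\mathbb B_X$. Otherwise, for each $n$ choose a finite set $F_n\subset\mathbb B_X$ for which every suitable point has norm greater than $n^2$. Let $x$ be associated with the compact set $\{0\}\cup\bigcup_nn^{-1}F_n$. By homogeneity $q$ vanishes on $nx-F_n$, so $\|x\|>n$ for all $n$, which is absurd.

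Let $z\in X^{**}$ be a weak* cluster point of the net $(x_F)_F$, directed by inclusion. As $q$ is weak* lower semicontinuous, $q(z-y)=0$ for all $y\in\mathbb B_X$. With $\bar x:=\pi(z)$, the identity (3) gives

$$\|\bar x-y\|=\langle e^*,z-y\rangle-\|z-\bar x\|\quad\text{for all }y\in\mathbb B_X.$$

Hence $\|\bar x+y\|+\|\bar x-y\|=2\|\bar x\|$ on $\mathbb B_X$. By Goldstine's theorem and weak* lower semicontinuity, $\|\bar x+w\|+\|\bar x-w\|\le2\|\bar x\|$ for all $w\in\mathbb B_{X^{**}}$. This is incompatible with (10), so $X$ is reflexive.

*Step 2: For each $u\in\mathbb S_X$ there is $\gamma>0$ such that no extreme point $e^*$ of $\mathbb B_{X^*}$ satisfies $1-\gamma<\langle e^*,u\rangle<1$.* Suppose not, and take extreme points $e_n^*$ with $0<\delta_n:=1-\langle e_n^*,u\rangle\to0$. By Step 1 we may assume that $(e_n^*)_n$ converges weakly to some $x^*\in\mathbb B_{X^*}$, and then $\langle x^*,u\rangle=1$. Mazur's theorem provides finite sets $I_k\subset\mathbb N$ and functionals

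$$v_k^*\in\operatorname{co}\{e_n^*:n\in I_k\}\quad\text{with}\quad\|v_k^*-x^*\|\le4^{-k}\qquad(k\ge1).$$

Put $\sigma_k:=\min_{n\in I_k}\delta_n$ and

$$\omega(s):=\sum_{k\ge1}2^{-k}\min\{1,s/\sigma_k\},\qquad s\in[0,2].$$

The function $\omega$ is continuous, $\omega(0)=0$, and $\omega(\delta_n)\ge2^{-k}$ for $n\in I_k$.

Let $g$ be given by Lemma 6 for $h(u^*):=-\omega(1-\langle u^*,u\rangle)$. Then

$$g(tu)-\langle x^*,tu\rangle\le\max_{s\in[0,2]}(\omega(s)-ts)\to0\quad\text{as }t\to+\infty.$$

By (b) the function $g-x^*$ has a minimizer $x$, and the above estimate forces $g(x)\le\langle x^*,x\rangle$. The first inequality of Lemma 6 now gives $\langle e_n^*,x\rangle+2^{-k}\le\langle x^*,x\rangle$ for all $n\in I_k$. Taking convex combinations,

$$2^{-k}\le\langle x^*-v_k^*,x\rangle\le4^{-k}\|x\|\quad\text{for all }k,$$

a contradiction.

*Step 3: $X$ is polyhedral.* Let $Y$ be a finite dimensional subspace, $u\in\mathbb S_Y$, and $\gamma$ as in Step 2. Take $u'\in\mathbb S_Y$ with $0<\|u'-u\|<\gamma/4$ and put $v:=2u'-u$. Choose an extreme point $e^*$ of $\mathbb B_{X^*}$ with $\langle e^*,v\rangle=\|v\|$. Then

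$$\langle e^*,u\rangle\ge\|v\|-\|v-u\|\ge1-2\|v-u\|>1-\gamma,$$

so $\langle e^*,u\rangle=1$. It follows that $\|v\|=2\langle e^*,u'\rangle-1\le1$, and $u'=(u+v)/2$ is not an extreme point of $\mathbb B_Y$. The extreme points of $\mathbb B_Y$ thus have no accumulation point in the compact set $\mathbb S_Y$, so there are finitely many of them.

Being reflexive and polyhedral, $X$ is finite dimensional by [9]. □

## 7 The radius of the range and the NSLUC property

Denote by $r(X)$ the largest $\rho\in[0,1]$ such that $B(0,\rho)\subset\operatorname{Rge}\partial g$ for all $g\in\mathcal K(X)$. Theorem 1 expresses this number through gates, and Theorem 2 says that $r(X)=1$ if and only if $X$ is semi-L-embedded.

For $a\in X$, let $r_a$ be the largest $\rho\in[0,1]$ such that $B(0,\rho)\subset\operatorname{Rge}\partial\Delta_{\{a,-a\}}$, so that $r(X)\le r_a$. Since $\Delta_{\{a,-a\}}\ge\|a\|$, Lemma 2 (or the triangle inequality, when $r_a=0$) gives

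$$\|a\|+r_a\,d(z,X)\le\max\{\|a+z\|,\|a-z\|\}\quad\text{for all }z\in X^{**}.\tag{19}$$

In many spaces, this inequality shows that (2) already fails for a typical two-point set and arbitrarily small functionals.

**Proposition 1** *Let $X$ be a Banach space.*

(a) *If $X$ is not reflexive, then $r_a=0$ at every point $a$ where the norm is Fréchet differentiable.*

(b) *If $X$ is not weakly sequentially complete, then $r_a=0$ for all $a$ in a dense $G_\delta$ subset of $X$.*

*Proof* (a) Let $a^*$ be the derivative of the norm at $a$. Subtracting a multiple of $a$ from an element of $X^{**}\setminus X$ and normalizing, we get $z\in\mathbb S_{X^{**}}\setminus X$ with $\langle a^*,z\rangle=0$. Given $\varepsilon>0$, there is $t>0$ such that

$$\|a+tv\|\le\|a\|+t\langle a^*,v\rangle+t\varepsilon\quad\text{for all }v\in\mathbb B_X.$$

By Goldstine's theorem and weak* lower semicontinuity, this remains true for $v=\pm z$. Then (19), applied to $tz$, gives $r_a\,d(z,X)\le\varepsilon$. Hence $r_a=0$.

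(b) Let $(x_n)_n$ be a sequence in $X$ converging weakly* to some $z\in X^{**}\setminus X$. Fix $\varepsilon>0$ and put

$$C_N:=\{u^*\in\mathbb B_{X^*}:|\langle u^*,x_n-x_N\rangle|\le\varepsilon\ \text{ for all }n\ge N\},$$

$$A_N:=\Big\{a\in X:\max_{u^*\in C_N}\langle u^*,a\rangle=\|a\|\Big\}.$$

The nonempty weak* compact sets $C_N$ cover $\mathbb B_{X^*}$, so the closed sets $A_N$ cover $X$. By Baire's theorem the open set $O_\varepsilon:=\bigcup_N\operatorname{int}A_N$ is dense.

Let $a\in\operatorname{int}A_N$. Since $(x_n)_n$ is bounded, there is $t>0$ such that $a\pm t(x_n-x_N)\in A_N$ for all $n\ge N$. By the definition of $C_N$, these points have norm at most $\|a\|+t\varepsilon$. Passing to the weak* limit, we get $\|a\pm t(z-x_N)\|\le\|a\|+t\varepsilon$, and (19) yields $r_a\,d(z,X)\le\varepsilon$. Thus $r_a=0$ on $\bigcap_kO_{1/k}$. □

By Rosenthal's theorem [14], a weakly sequentially complete Banach space with no subspace isomorphic to $\ell^1$ is reflexive. We obtain the next corollary, which contains Godefroy's theorem that L-embedded spaces are weakly sequentially complete (see [5, Sect. IV.2]).

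**Corollary 1** *If $r(X)>0$, then $X$ is weakly sequentially complete. If moreover $X$ is not reflexive, then it contains an isomorphic copy of $\ell^1$ and its norm is nowhere Fréchet differentiable.*

We finish with spaces having the NSLUC property of [7, Definition 1]. Two facts about it are needed. First, every locally uniformly rotund (LUR) space has this property [7, Proposition 10]. Second, by [7, Remark 4], if $X$ has the NSLUC property, $u\in\mathbb S_X$, $u^*\in\partial\|\cdot\|(u)$ and $x_n\in\mathbb B_X$, then

$$\langle u^*,x_n\rangle\to1\ \Longrightarrow\ \|x_n-u\|\to0.\tag{20}$$

**Theorem 5** (a) *If a Banach space $X$ has the NSLUC property, then $r(X)=1$ if and only if $X$ is reflexive.*

(b) *For every $\rho\in\,]0,1[$ there is an equivalent LUR norm $N$ on $\ell^1$ such that $r(\ell^1,N)=\rho$.*

*Proof* (a) A reflexive space is semi-L-embedded, so $r(X)=1$. Conversely, suppose that $r(X)=1$ and that $X$ is not reflexive, and take $w$ as in (10). Put $t_n:=2^{-n^2}$ and $s_0=x_0=0$. By (10), Goldstine's theorem and weak* lower semicontinuity, we can choose inductively $x_n\in\mathbb B_X$ so that, with $s_n:=s_{n-1}+t_nx_n$,

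$$\|s_n\|\ge\|s_{n-1}\|+t_n\Big(1-\frac1{2n}\Big)\quad\text{and}\quad\|x_n-x_{n-1}\|\ge\frac12.$$

The sequence $(s_n)_n$ converges to some $s\ne0$, and $\|s-s_n\|\le\tau_n:=\sum_{k>n}t_k$. Let $u:=s/\|s\|$ and $u^*\in\partial\|\cdot\|(u)$. Then $\langle u^*,s_n\rangle\ge\|s_n\|-2\tau_n$, whence

$$t_n\langle u^*,x_n\rangle\ge\|s_n\|-2\tau_n-\|s_{n-1}\|\ge t_n\Big(1-\frac1{2n}\Big)-2\tau_n.$$

Since $\tau_n/t_n\to0$, we get $\langle u^*,x_n\rangle\to1$. By (20) the sequence $(x_n)_n$ converges, which contradicts $\|x_n-x_{n-1}\|\ge1/2$.

(b) Let $\beta>0$ satisfy $(1+\beta^2)^{-1/2}=\rho$. Define $T:\ell^1\to\ell^2$ by $Tx:=\beta\,(x(k)/k)_k$, and put

$$N(x):=\big(\|x\|_1^2+\|Tx\|_2^2\big)^{1/2}.$$

This is a standard LUR renorming of $\ell^1$. Indeed,

$$2N(x)^2+2N(x_n)^2-N(x+x_n)^2\ge(\|x\|_1-\|x_n\|_1)^2+\|T(x-x_n)\|_2^2.$$

If the left-hand side tends to zero, then $x_n\to x$ coordinatewise and $\|x_n\|_1\to\|x\|_1$, so $x_n\to x$ in norm.

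For the usual norm one has $(\ell^1)^{**}=\ell^1\oplus_1c_0^\perp$. Since $T^*(\ell^2)\subset c_0$, the operator $T^{**}$ vanishes on $c_0^\perp$. Taking the second adjoint of the isometry $x\mapsto(x,Tx)$ from $(\ell^1,N)$ into $\ell^1\oplus_2\ell^2$, we find that the bidual norm of $N$ is

$$N(x+w)=\big((\|x\|_1+\|w\|_1)^2+\|Tx\|_2^2\big)^{1/2},\qquad x\in\ell^1,\ w\in c_0^\perp,\tag{21}$$

where $\|w\|_1$ denotes the usual bidual norm.

For $x\neq0$, the right-hand side of (21) is a convex function of the variable $\|w\|_1=N(w)$. Its derivative at zero is $\|x\|_1/N(x)$, which is at least $\rho$ because $\|Tx\|_2\le\beta\|x\|_1$. Hence

$$N(x+w)\ge N(x)+\rho N(w),$$

and this is also true for $x=0$. Replacing $x$ by $x-y$, we see that $x$ is a $\rho$-gate of $x+w$. Theorem 1 gives $r(\ell^1,N)\ge\rho$.

For the reverse inequality, take $w\in c_0^\perp$ with $\|w\|_1=1$. By (21), the $N$-distance from $tw$ to $\ell^1$ equals $t$ for $t>0$. Thus (19) with $a=e_1$ and $z=tw$ reads

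$$(1+\beta^2)^{1/2}+r_{e_1}t\le\big((1+t)^2+\beta^2\big)^{1/2}.$$

Letting $t\downarrow0$ yields $r(\ell^1,N)\le r_{e_1}\le\rho$. □
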